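\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\RSS}{\mathrm{RSS}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\col}{col}

\title{\textbf{Can a prior help a posterior predictive check\\ identify the learning rate?\\[0.25em]
A converse to exact degeneracy, and data-free selection\\ beyond the linear model}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

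\begin{abstract}
The learning rate $\eta$ of a generalised posterior can be set to the smallest value that passes a
log-likelihood posterior predictive check (PPC). \citet{le2026} showed that, in the Gaussian linear model with the
reference prior, the PPC $p$-value does not depend on the data. That theorem is strengthened here to a
characterisation. Let the mean vector have any prior, proper or not, whose support is Lebesgue-null. Then the
$p$-value curve is data-free \emph{if and only if} the prior is flat on an affine subspace. The degeneracy of the
\emph{selected rate} is shown to be much more general. With an intercept and any symmetric log-concave shrinkage
prior scaled by the noise, the $p$-value is at least $1/e$ for every non-constant data vector once $\eta n\ge8$. This
covers ridge, lasso and Gaussian process regression in any dimension, and forces the selector to the floor of the
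grid. With an arbitrary prior on an arbitrary regression surface, the check passes within $O(n^{-1/2})$ of the
floor, unless the fitted variance falls by a factor exceeding $e^{\sqrt n}$. The order $n^{-1/2}$ is optimal. All
three results hold in finite samples and make no assumption on the data-generating process.
\end{abstract}

\section{Introduction}
When a model is misspecified, its likelihood is often raised to a power $\eta>0$ before being combined with the
prior \citep{bissiri2016,grunwald2017}. Inference then depends on how this learning rate is chosen; \citet{wu2023}
compare several rules. The rule of \citet{zafar2024} is among the cheapest: lower $\eta$ as far as a posterior
predictive check allows. \citet[Theorem 2]{le2026} proved that in the Gaussian linear model, with unknown variance
and the reference prior, the $p$-value of this check is a function $p_{n,d}(\eta)$ of the sample size, the dimension
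and $\eta$ alone. Numerical evidence in that paper indicates that the rule then usually returns the smallest
candidate. The effect is attributed to pivotality, and informative priors are said to restore dependence on the data.

Two questions remain. \emph{Which regression models have a data-free $p$-value? And when the $p$-value does depend
on the data, does the selected rate?} Three results answer them.
\begin{enumerate}
\item[(i)] Among all Gaussian regression models that cannot fit generic data exactly, and all priors on their
means, the model of \citet{le2026} is the only one with a data-free curve (Theorem \ref{thm:converse}). No
smoothness of the model or the prior is assumed.
\item[(ii)] Data-free \emph{selection} needs no pivot. A bound $p(\eta)\ge1/e$ holds uniformly over the data and
over symmetric log-concave shrinkage priors of any strength and dimension (Theorem \ref{thm:shrink}). The
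simplest case proves the grid-floor collapse that was previously observed numerically.
\item[(iii)] For an arbitrary prior on the mean, the check cannot reject throughout an interval of rates much
longer than $n^{-1/2}$, unless the fitted variance collapses along it (Theorem \ref{thm:any}).
\end{enumerate}
A short asymptotic complement treats general regular likelihoods (Proposition \ref{prop:regular}).

Realised discrepancies go back to \citet{meng1994} and \citet{gelman1996}. The conservativeness results of
\citet{meng1994} and \citet{robins2000} concern the distribution of a $p$-value when the data come from the model or
from local alternatives. The bounds below hold for each data vector, however badly it is fitted.
\citet{mclatchie2024} show that tempering has little effect on large-sample predictions; their subject is the
predictive distribution rather than this selector. Ideas borrowed for the proofs are credited where they are used.

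\section{The PPC learning-rate selector}
Throughout, $n\ge4$ and the working model is $y=\mu+\sigma\varepsilon$ with $\varepsilon\sim N(0,I_n)$. The parameter
is $\theta=(\mu,\sigma^2)$, and a regression model, linear or not, enters through the prior on $\mu\in\R^n$. The power
posterior $\pi_\eta(\theta\mid y)\propto\pi(\theta)p(y\mid\theta)^\eta$ has mean
$\hat\theta_\eta=(\hat\mu_\eta,\hat\sigma_\eta^2)$. With $T(z,\theta)=\log p(z\mid\theta)$, the $p$-value and the
selector on a candidate set $\mathcal G$ are
\begin{equation}\label{eq:ppc}
p(\eta)=\Prob\{T(y^{\rm rep},\theta)<T(y,\hat\theta_\eta)\},\qquad
\eta^\star=\inf\{\eta\in\mathcal G:p(\eta)\ge\alpha\},
\end{equation}
where $\theta\sim\pi_\eta(\cdot\mid y)$ and $y^{\rm rep}\sim p(\cdot\mid\theta)$. The recommended level is
$\alpha=0.10$. For $\mu=X\beta$ these are the definitions in \citet{le2026}. The variable
$W=\norm{y^{\rm rep}-\mu}^2/\sigma^2\sim\chi^2_n$ is independent of $\theta$, so under any prior
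\begin{equation}\label{eq:basic}
p(\eta)=\Prob\Big[\frac Wn+\log\frac{\sigma^2}{\hat\sigma^2_\eta}>\frac{\norm{y-\hat\mu_\eta}^2}{n\hat\sigma^2_\eta}\Big].
\end{equation}

Sections \ref{sec:converse} and \ref{sec:any} use the prior
\begin{equation}\label{eq:prior}
\Pi(d\mu)\,\sigma^{-2}d\sigma^2,
\end{equation}
where $\Pi$ is a non-zero Borel measure on $\R^n$ with support $S$. Put
\[
s=\eta n/2,\qquad R=\norm{y-\mu}^2,\qquad F(s)=\int R^{-s}\,\Pi(d\mu).
\]
Call $\eta$ \emph{admissible} if $s>1$ and both $F(s-1)$ and $F(s)$ are finite. This says that the posterior is
proper and $\hat\sigma^2_\eta<\infty$. The admissible rates form an interval. A subscript $s$ denotes moments under
$R^{-s}\Pi(d\mu)/F(s)$.

\begin{lemma}\label{lem:law}
Under \eqref{eq:prior} and for admissible $\eta$, the posterior is given by $\mu\sim R^{-s}\Pi(d\mu)/F(s)$ and
$\sigma^2=\eta R/(2G)$, where $G\sim\mathrm{Gamma}(s,1)$ is independent of $\mu$. Moreover
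\begin{equation}\label{eq:law}
p(\eta)=\Prob\Big[\frac Wn+\log\frac{(s-1)U}{G}>\Big(1-\frac1s\Big)(1-\Delta)\Big],
\end{equation}
where $U=R/\E_sR$ and $\Delta=1-\norm{y-\hat\mu_\eta}^2/\E_sR=\tr\Cov_s(\mu)/\E_sR\in[0,1]$.
\end{lemma}
\begin{proof}
The posterior is proportional to $(\sigma^2)^{-s-1}\exp\{-\eta R/(2\sigma^2)\}\,d\sigma^2\,\Pi(d\mu)$. Substituting
$G=\eta R/(2\sigma^2)$ factorises it as stated. Hence $\hat\sigma_\eta^2=\eta\,\E_sR/\{2(s-1)\}$, and \eqref{eq:basic}
becomes \eqref{eq:law}.
\end{proof}

\section{Exact degeneracy characterises the flat linear model}\label{sec:converse}
\begin{theorem}\label{thm:converse}
Suppose that $S$ has Lebesgue measure zero and that $\int(1+\norm\mu^2)^{-k}\Pi(d\mu)<\infty$ for some $k\ge0$. Fix
$\eta_0>2(k+1)/n$. Under \eqref{eq:prior} the following are equivalent.
\begin{enumerate}
\item[(a)] For infinitely many $\eta\ge\eta_0$, the value $p(\eta)$ is the same for all $y\notin S$.
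\item[(b)] For every $\eta\ge\eta_0$, the value $p(\eta)$ is the same for all $y\notin S$.
\item[(c)] $\Pi$ is a multiple of Lebesgue measure on an affine subspace (possibly a point).
\end{enumerate}
\end{theorem}

The growth condition is necessary for any power posterior to be proper. The condition on $S$ is the nonlinear
counterpart of $d<n$.

\begin{proof}
That (c) implies (b) is Theorem 2 of \citet{le2026} after a translation; for a point mass, take $U=1$ and $\Delta=0$
in \eqref{eq:law}. Clearly (b) implies (a). Assume (a). For $y$ in a compact subset of $\R^n\setminus S$, the ratio
$R/(1+\norm\mu^2)$ is bounded above and away from zero on $S$. In particular every $s>k+1$ is admissible.

\emph{Step 1: continuation to large $s$.} Fix $y\notin S$, and let
\[
\gamma(s,z)=\frac1{\Gamma(s)}\int_0^zt^{s-1}e^{-t}dt,\qquad
A(s)=\frac{(s-1)\exp\{-(1-1/s)(1-\Delta)\}}{\E_sR}.
\]
Integrating out $G$ in \eqref{eq:law} gives
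\[
p=\frac1{F(s)}\int\E\,\gamma\big(s,A(s)Re^{W/n}\big)\,R^{-s}\,\Pi(d\mu).
\]
On a small complex disc about a real $s>k+1$, the functions $F$ and $A$ are holomorphic and non-zero, and
$|\arg A|<\pi/4$. For $s$ in this disc and $|\arg z|<\pi/4$, the function $\gamma$ is holomorphic and bounded. So $p$
is real-analytic in $s>k+1$. If the rates in (a) form a bounded set, they accumulate, and the identity theorem
applied to each pair of data vectors gives (b). In either case $p$ is free of $y$ along a sequence $s\to\infty$. All
limits below are taken along this sequence. The value of $y$ may vary with $s$.

\emph{Step 2: an expansion.} Let
\[
\Psi(t)=\Prob(W/n>1-t),\qquad \zeta_s=\log\{(s-1)/G\}+1/s,\qquad \Psi_s(t)=\E\Psi(t+\zeta_s).
\]
Since $n\ge4$, $\Psi'$ is bounded and Lipschitz on $\R$, and $\Psi_s'$ obeys the same bounds. Since $\zeta_s\to0$ in
probability, $\Psi_s\to\Psi$ and $\Psi_s'\to\Psi'$ uniformly. Also $\Psi'>0$ on $(-\infty,1)$. There is a constant $C_n$
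such that, for all $s$, $t$ and $u>0$,
\[
|\Psi_s(t+\log u)-\Psi_s(t)-\Psi_s'(t)(u-1)|\le C_n(u-1)^2.
\]
This follows from Taylor's theorem for $u\ge1/2$ and from boundedness for $u<1/2$. Now \eqref{eq:law} reads
$p=\E_s\Psi_s\{(1-1/s)\Delta+\log U\}$, and $\E_sU=1$. Therefore
\begin{equation}\label{eq:expand}
\big|p-\Psi_s\{(1-1/s)\Delta\}\big|\le C_n\Var_sU .
\end{equation}

\emph{Step 3: $S$ is convex.} Let $r(y)=\min_{\mu\in S}\norm{y-\mu}^2$, and regard $\varphi_s(y)=F(s)^{-1/s}$ as a
function of $y\notin S$. If $y_s\to y_0\notin S$ and $r_0=r(y_0)$, then at the data $y_s$
\begin{equation}\label{eq:laplace}
\varphi_s(y_s)\to r_0,\qquad \E_s(R-r_0)^2\to0.
\end{equation}
To see this, fix a small $\epsilon>0$. For large $s$, $R\ge r_0-\epsilon$ on $S$, and $R\le r_0+\epsilon$ on a fixed
ball about a point of $S$ nearest to $y_0$. That ball has mass $c_1>0$. Also $\int R^{-k}d\Pi\le c_2$. Hence
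\[
c_1(r_0+\epsilon)^{-s}\le F(s)\le c_2(r_0-\epsilon)^{k-s},\qquad
\int_{R>r_0+2\epsilon}R^{2-s}d\Pi\le c_2(r_0+2\epsilon)^{k+2-s},
\]
which proves \eqref{eq:laplace}. In particular $\varphi_s\to r$ locally uniformly off $S$. Differentiation gives
$\nabla\varphi_s=2\varphi_s\E_s\{(y-\mu)/R\}$, so by \eqref{eq:laplace}
\begin{equation}\label{eq:grad}
\norm{\nabla\varphi_s(y_s)-2(y_s-\hat\mu_\eta)}\le2\,\E_s\big\{|\varphi_s(y_s)-R|\,R^{-1/2}\big\}\to0.
\end{equation}

Let $\mu_1,\mu_2\in S$ be nearest points to $y_0$, possibly equal, and let $m$ be their midpoint. The average of
$\norm{y-\mu_1}^2$ and $\norm{y-\mu_2}^2$ equals $\norm{y-m}^2$ plus a constant. It is at least $r(y)$, with equality at
$y_0$. So $r(y)-\norm{y-m}^2-\norm{y-y_0}^2$ has a strict maximum at $y_0$. Let $y_s$ maximise
$\varphi_s(y)-\norm{y-m}^2-\norm{y-y_0}^2$ over a small closed ball about $y_0$. Then $y_s\to y_0$, and the first-order
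condition gives $\nabla\varphi_s(y_s)\to2(y_0-m)$. By \eqref{eq:expand}--\eqref{eq:grad}, the $p$-value at $y_s$ tends to
\[
\Psi\big(1-\norm{y_0-m}^2/r_0\big)=\Psi\big(\norm{\mu_1-\mu_2}^2/(4r_0)\big).
\]
This limit cannot depend on the choice of $\mu_1,\mu_2$, and it is $\Psi(0)$ when they coincide. Thus every point has a
unique nearest point in $S$. A closed subset of $\R^n$ with this property is convex, by the Bunt--Motzkin theorem
\citep{motzkin1935}. Being convex and null, $S$ lies in a hyperplane, which after a rigid motion is
$\R^{n-1}\times\{0\}$.

\emph{Step 4: $\Pi$ is flat.} Fix $x\in\R^{n-1}$ and $\lambda>0$, and take $y_s=(x,\sqrt{2s\lambda})$. Then
$R=2s\lambda+\norm{x-\mu}^2$, and the posterior of $\mu$ is proportional to
$\{1+\norm{x-\mu}^2/(2s\lambda)\}^{-s}\Pi(d\mu)$. These weights decrease in $s$. By the growth condition and dominated
convergence, every moment converges to that of the probability measure
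\[
Q_{x,\lambda}(d\mu)\propto\exp\{-\norm{x-\mu}^2/(2\lambda)\}\,\Pi(d\mu).
\]
Hence $\Var_sU=O(s^{-2})$ and $2s\Delta\to\lambda^{-1}\tr\Cov(Q_{x,\lambda})$. By \eqref{eq:expand},
\[
2s\{p-\Psi_s(0)\}\to\Psi'(0)\,\lambda^{-1}\tr\Cov(Q_{x,\lambda}).
\]
The left side does not involve $(x,\lambda)$, so $\lambda^{-1}\tr\Cov(Q_{x,\lambda})$ is constant.

Let $K$ be the cumulant generating function of $Q_{0,1}$. Its Hessian at $x$ is $\Cov(Q_{x,1})$, which is positive
semidefinite with constant trace. The entries of the Hessian are therefore bounded. They are also harmonic, because
$K$ has constant Laplacian. By Liouville's theorem they are constant. (The same use of Liouville's theorem appears
in \citealp[Appendix F]{liu2026}, for a different problem.) So $Q_{0,1}$ is Gaussian on some affine subspace. In
orthonormal coordinates $t$ on that subspace, $\Pi$ has density proportional to $\exp(-t^\top Bt/2+\ell^\top t)$ with
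$B$ symmetric. The growth condition forces $B$ to be positive semidefinite. Then
$\lambda^{-1}\tr\Cov(Q_{x,\lambda})=\tr(I+\lambda B)^{-1}$ is constant in $\lambda$ only if $B=0$. The growth condition
now forces $\ell=0$, which is (c).
\end{proof}

Within this class, any curvature, any sign or sparsity constraint, and any non-constant prior density therefore make
the $p$-value depend on the data, at all but finitely many $\eta\ge\eta_0$. The next two sections show that this
dependence does little for the selector.

\section{Shrinkage priors: a data-free lower bound}\label{sec:shrink}
Let $X\in\R^{n\times d}$ have rank $d$, with $0\le d<n$, and consider
\begin{equation}\label{eq:shrink}
\mu=X\beta+\sigma u,\qquad
\pi(d\beta,du,d\sigma^2)\propto d\beta\,H(du)\,(\sigma^2)^{-a-1}e^{-b/\sigma^2}d\sigma^2,\qquad a,b\ge0.
\end{equation}
Here $H$ is a probability measure with an even log-concave density on a linear subspace of $\R^n$. The choice $u=0$,
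$a=b=0$ is the model of \citet{le2026}. A centred Gaussian $H$ gives ridge regression, $g$-priors and Gaussian process
regression. Linear images of Laplace variables give the Bayesian lasso of \citet{park2008} with a fixed penalty. The
number of penalised coefficients is unrestricted, since $d$ counts only the unpenalised ones.

\begin{theorem}\label{thm:shrink}
Under \eqref{eq:shrink}, suppose that $\nu=\eta n-d+2a\ge3$. For every $H$, every $b$ and every $y\notin\col(X)$,
\[
p(\eta)\ge\frac1e-\sqrt{\frac n{2\pi}}\,\max(\epsilon,0),\qquad
\epsilon=\frac{4\nu-3}{2\nu(\nu-2)}-\frac{d+2-2a}{\eta n}.
\]
In particular, $p(\eta)\ge1/e$ whenever $a=0$, $d\ge1$ and $\eta n\ge d+7$.
\end{theorem}

Three standard facts are used.
\begin{enumerate}
\item[(F1)] Marginals and convolutions of log-concave functions are log-concave \citep{prekopa1973}.
\item[(F2)] A real variable $Y$ with a log-concave density satisfies $\Prob(Y\ge\E Y)\ge1/e$. This is Gr\"unbaum's
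inequality; see \citet[Lemma 5.4]{lovasz2007}.
\item[(F3)] If $f$ is log-concave and integrable on $(0,\infty)$, then $q\mapsto\Gamma(q)^{-1}\int_0^\infty t^{q-1}f(t)dt$
is log-concave on $[1,\infty)$ (\citealp{borell1973}; \citealp[Corollary 3.2]{bobkov2011}).
\end{enumerate}

\begin{proof}
As in \citet{park2008}, change variables to $\tau=1/\sigma$ and $v=\mu/\sigma$. Let $H'$ be the image of
$d\beta'\,H(du)$ under $(\beta',u)\mapsto X\beta'+u$, where $\beta'=\beta/\sigma$. The posterior is proportional to
\[
\tau^{\nu-1}\exp\{-b\tau^2-\eta\norm{\tau y-v}^2/2\}\,d\tau\,H'(dv).
\]
Put $\phi(z)=-\eta^{-1}\log\int\exp\{-\eta\norm{z-v}^2/2\}H'(dv)$. This function is smooth and even, and it is convex by
(F1). With moments of $v$ taken under the normalised integrand,
\[
\nabla\phi(z)=z-\E(v\mid z),\qquad \nabla^2\phi(z)=I-\eta\Cov(v\mid z).
\]
So $0\preceq\nabla^2\phi\preceq I$. Since $\nabla\phi(0)=0$, it follows that $\nabla\phi(z)=B_zz$, where
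$B_z=\int_0^1\nabla^2\phi(tz)dt$ satisfies $B_z^2\preceq B_z$. Thus
\begin{equation}\label{eq:coco}
\norm{\nabla\phi(z)}^2\le z^\top\nabla\phi(z).
\end{equation}

The marginal posterior of $\tau$ is proportional to $\tau^{\nu-1}e^{-g(\tau)}$, where $g(\tau)=\eta\phi(\tau y)+b\tau^2$
is convex and non-decreasing on $[0,\infty)$. Integrating out $\beta'$ and using $y\notin\col(X)$ shows, by dominated
convergence, that $g(\tau)\to\infty$. So $g$ grows at least linearly, the posterior is proper, and
$\hat\sigma_\eta^2=\E\tau^{-2}<\infty$. The mean $\hat\mu_\eta$ exists because
$\E(\norm{y-\mu}^2\mid\tau)\le\norm y^2+n/(\eta\tau^2)$, and $y-\hat\mu_\eta=\E\{\nabla\phi(\tau y)/\tau\}$. Jensen's
inequality, \eqref{eq:coco} and an integration by parts give
\begin{equation}\label{eq:resid}
\eta\norm{y-\hat\mu_\eta}^2\le\E\frac{\eta\,y^\top\nabla\phi(\tau y)}{\tau}\le\E\frac{g'(\tau)}\tau=(\nu-2)\,\hat\sigma_\eta^2 .
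\end{equation}

Next apply (F3) to $f=e^{-g}$. The logarithm of the function there is concave, so its value at $\nu-2$ lies below its
tangent at $\nu$. With $\psi$ the digamma function, this reads
\[
\log\hat\sigma_\eta^2-\E\log\sigma^2\le2\psi(\nu)-\log\{(\nu-1)(\nu-2)\}.
\]
Using $\psi(\nu)\le\log\nu-1/(2\nu)$, and $-\log(1-x)\le x+x^2/\{2(1-x)\}$ at $x=1/\nu$ and $x=2/\nu$,
\begin{equation}\label{eq:gap}
\log\hat\sigma_\eta^2-\E\log\sigma^2\le\frac2\nu+\frac5{2\nu(\nu-2)}=\frac{4\nu-3}{2\nu(\nu-2)}.
\end{equation}

Let $Y=W/n+\log\sigma^2$. Since $(\nu-2)/(\eta n)=1-(d+2-2a)/(\eta n)$, equations \eqref{eq:basic}, \eqref{eq:resid} and
\eqref{eq:gap} yield $p(\eta)\ge\Prob(Y>\E Y+\epsilon)$. The density of $\log\tau$ is proportional to
$\exp\{\nu t-g(e^t)\}$, which is log-concave. So is the density of $W$, and hence that of $Y$. By Stirling's lower bound
for $\Gamma(n/2)$, the density of $W/n$ is at most $n/\sqrt{4\pi(n-2)}\le\sqrt{n/(2\pi)}$. The density of $Y$ obeys the
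same bound, and (F2) gives the first claim.

If $a=0$ and $d\ge1$, then $(d+2)/(\eta n)=(d+2)/(\nu+d)\ge3/(\nu+1)$. So $\epsilon\le0$ as soon as
$2\nu^2-13\nu+3\ge0$, which holds for $\nu\ge7$.
\end{proof}

\begin{corollary}[data-free selection under informative priors]\label{cor:floor}
Under \eqref{eq:shrink}, let $\mathcal G$ be a finite grid and $\alpha<1/e$. Then $\eta^\star=\min\mathcal G$ for every
$H$, $b$, $X$ and $y\notin\col(X)$, in each of the following cases:
\begin{enumerate}
\item[(i)] $a=0$, $d\ge1$ and $n\min\mathcal G\ge d+7$;
\item[(ii)] $a$ and $d$ are arbitrary, and $n$ exceeds a threshold depending only on $(a,d,\mathcal G,\alpha)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Apply Theorem \ref{thm:shrink} at $\eta=\min\mathcal G$. In case (ii), $\epsilon=O(1/n)$.
\end{proof}

Case (ii) includes fully proper priors, obtained with $d=0$ and $a,b>0$.

\begin{remark}[the calibration example]
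\citet{le2026} reports over-wide predictive intervals for $n=80$, $d=3$ and the selected rate $0.1$. There $\nu=5$ and
$\epsilon=17/30-5/8<0$. The floor $0.1$ is therefore selected for every $y\notin\col(X)$, and adding any shrinkage term
$\sigma u$ to the model does not change this.
\end{remark}

\section{Arbitrary priors: collapse to within $n^{-1/2}$}\label{sec:any}
Return to \eqref{eq:prior}, now with no condition on $\Pi$ or its support. Mixtures, trees and neural networks are
allowed, and the posterior may have many modes. A lower bound at each fixed rate is then impossible (Remark
\ref{rem:sharp}). However, rejection cannot persist as the rate changes.

\begin{theorem}\label{thm:any}
Under \eqref{eq:prior}, let $4/n\le\eta_0<\eta_1\le1$ be admissible, let $0<\alpha<1/e$, and put $c=1/e-\alpha$. If
$p(\eta)\le\alpha$ for all $\eta\in[\eta_0,\eta_1]$, then
\[
\eta_1-\eta_0\le\frac8{c\sqrt n}+\frac{8\Lambda}{c^2n},\qquad
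\Lambda=\log\frac{\hat\sigma^2_{\eta_0}/\eta_0}{\hat\sigma^2_{\eta_1}/\eta_1}.
\]
\end{theorem}

The proof rests on a lemma about ordered families that rarely exceed their means. It expresses the probability of
exceeding the mean through the absolute deviation and a tail conditional expectation, as \citet{pelekis2016} do for
the binomial law. Here that identity is iterated along the family.

\begin{lemma}\label{lem:contract}
Let $Z_s$, $s\in[s_0,s_1]$, be integrable and unbounded above. Put
\[
M(s)=\E Z_s,\qquad D(s)=\E\{Z_s-M(s)\}_+,\qquad m_s(x)=\E(Z_s-x\mid Z_s>x).
\]
Suppose that $M$ is continuous and non-increasing, that $\inf_sD(s)>0$, and that $m_s(x)$ is non-increasing in $s$ for
each $x\in\R$. If $\Prob\{Z_s>M(s)\}\le\alpha<1/e$ for all $s$, then for all $s$
\[
M(s)-M(s_1)\le D(s)/(1/e-\alpha).
\]
\end{lemma}
\begin{proof}
Fix $s$ and write $M=M(s)$, $D=D(s)$. The function $I(x)=\E(Z_s-x)_+$ is positive and Lipschitz, and
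$-(\log I)'=1/m_s$ almost everywhere. Now $I(M)=D$, while $I(M-eD)\ge eD$ by Jensen's inequality. Therefore
\[
\int_{M-eD}^M\frac{dx}{m_s(x)}\ge1,
\]
and some $x\in[M-eD,M]$ has $m_s(x)\le eD$.

If $x\le M(s_1)$, then $M(s)-M(s_1)\le eD$, and the procedure stops. Otherwise $x=M(t)$ for some $t\in[s,s_1]$. In that
case $M(s)-M(t)\le eD$ and
\[
D(t)=\Prob(Z_t>x)\,m_t(x)\le\alpha\,m_s(x)\le e\alpha D .
\]
Repeat the procedure from $t$. It stops after finitely many steps, since $e\alpha<1$ and $\inf D>0$. Summing the
decrements of $M$ gives $M(s)-M(s_1)\le eD/(1-e\alpha)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:any}]
Let $s_i=\eta_in/2$, so that $2\le s\le n/2$ on $[s_0,s_1]$. In the notation of Lemma \ref{lem:law}, set
\[
L=\log(R/G),\qquad Z_s=e^{L+W/n},\qquad V=e^L/\E e^L=(s-1)U/G,\qquad V'=e^{W/n}/\E e^{W/n}.
\]
Then $Z_s=M(s)VV'$ with $V,V'$ independent, and
\[
M(s)=\E e^{W/n}\,\frac{F(s-1)}{(s-1)F(s)}=2\,\E e^{W/n}\,\frac{\hat\sigma^2_\eta}{\eta}.
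\]
Since $\log\E e^{W/n}\ge1\ge(1-1/s)(1-\Delta)$, equation \eqref{eq:law} gives $\Prob\{Z_s>M(s)\}\le p(\eta)\le\alpha$.

\emph{Step 1: the lemma applies.} The density of $L$ is
\[
x\mapsto\frac{e^{-sx}}{F(s)\Gamma(s)}\int\exp(-Re^{-x})\,\Pi(d\mu).
\]
This is a natural exponential family in $-s$, whatever $\Pi$ is. For $t>s$, the ratio of the densities of $L+W/n$ at
parameters $t$ and $s$ is proportional to $\E\{e^{-(t-s)L}\mid L+W/n=z\}$, computed at parameter $s$. As $W$ has a
log-concave density, the conditional law of $L$ increases with $z$ in likelihood ratio order. The density ratio is
therefore non-increasing in $z$. Consequently the law of $Z_s$ given $Z_s>x$ decreases stochastically in $s$, and
$m_s(x)$ and $M(s)$ are non-increasing. Also $M$ is continuous, $Z_s$ is unbounded above, and Jensen's inequality gives
$D(s)\ge M(s_1)\E(V'-1)_+>0$.

Put $w(s)=\log\{M(s)/M(s_1)\}$, $\delta(s)=\E|V-1|$ and $\delta'=\E|V'-1|$. Lemma \ref{lem:contract} gives
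\begin{equation}\label{eq:contract}
c\,(1-e^{-w})\le D/M=\tfrac12\E|VV'-1|\le\tfrac12(\delta+\delta').
\end{equation}

\emph{Step 2: the speed of $w$.} A positive variable $N$ with mean one satisfies
$(\E|N-1|)^2\le\E\{(N-1)\log N\}$. This form of Pinsker's inequality follows from
$(x-1)\log x\ge2(x-1)^2/(x+1)$ and Cauchy--Schwarz. Differentiating in the exponential family, for $s_0<s<s_1$,
\begin{equation}\label{eq:speed}
-w'(s)=\E\{(V-1)L\}=\E\{(V-1)\log V\}\ge\delta(s)^2.
\end{equation}
The same inequality gives $\delta'^2\le\E\{(V'-1)W/n\}=2/(n-2)\le4/n$. By Jensen's inequality given $G$,
\[
\delta(s)\ge\E\Big|\frac{s-1}G-1\Big|=\frac{2(s-1)^{s-1}e^{-(s-1)}}{\Gamma(s)}\ge\sqrt{\frac2{\pi s}}\ge\frac2{\sqrt{\pi n}}.
\]
The middle inequality uses Stirling's bound
$\Gamma(x+1)\le\sqrt{2\pi x}\,x^xe^{-x+1/(12x)}\le\sqrt{2\pi(x+1)}\,x^xe^{-x}$ for $x\ge1$. Thus
$\delta'\le\sqrt\pi\,\delta$, and \eqref{eq:contract} gives $c(1-e^{-w})\le\sqrt2\,\delta$. Since $1-e^{-w}\ge w/(1+w)$,
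\[
\delta^{-2}\le\min\Big\{\frac{\pi n}4,\ \frac4{c^2}\Big(1+\frac1{w^2}\Big)\Big\}
\le\frac4{c^2}+\min\Big\{\frac{\pi n}4,\frac4{c^2w^2}\Big\}.
\]

\emph{Step 3: integration.} The function $w$ decreases from $\Lambda$ to $0$. By \eqref{eq:speed},
\[
s_1-s_0\le\int_{s_0}^{s_1}\frac{-w'(s)}{\delta(s)^2}\,ds
\le\frac{4\Lambda}{c^2}+\int_0^\infty\min\Big\{\frac{\pi n}4,\frac4{c^2w^2}\Big\}dw
=\frac{4\Lambda}{c^2}+\frac{2\sqrt{\pi n}}c .
\]
Multiply by $2/n$ and use $4\sqrt\pi<8$.
\end{proof}

\begin{corollary}[nearly data-free selection]\label{cor:any}
Let $\Pi$ be any probability measure such that $\bar R=\int R\,d\Pi<\infty$ and $\RSS=\min_{\mu\in S}R>0$. Let
$\mathcal G=[\eta_0,1]$ with $\eta_0\ge4/n$, let $0<\alpha<1/e$, and set $\eta^\star=1$ if no rate passes. Then
\[
0\le\eta^\star-\eta_0\le\frac8{c\sqrt n}+\frac8{c^2n}\log\frac{n\bar R}{\RSS}.
\]
In particular, $\eta^\star=\eta_0+O(n^{-1/2})$ uniformly over all priors and data with $\RSS\ge e^{-\sqrt n}\bar R$.
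\end{corollary}
\begin{proof}
Every rate in $\mathcal G$ is admissible. The mean $\E_sR$ is non-increasing in $s\ge0$, so it lies in $[\RSS,\bar R]$.
Since $\hat\sigma_\eta^2/\eta=\E_sR/(\eta n-2)$, this gives $\Lambda\le\log(n\bar R/\RSS)$. Apply Theorem \ref{thm:any}
to each $\eta_1\in(\eta_0,\eta^\star)$.
\end{proof}

\begin{remark}[both terms are needed]\label{rem:sharp}
Take $y=0$ and $\mu=\sqrt R\,e_1$ for a unit vector $e_1$, so that $\Pi$ is specified by a law for $R$.

For the first term, fix $\eta_0\in(0,1)$ and $K>0$. Let $\log R$ take the values $0$ and $K/\sqrt n$, with prior weights
chosen so that the larger value has posterior probability $\alpha/2$ at $\eta_0$. On the interval
$[\eta_0,\eta_0+1/(K\sqrt n)]$ its posterior odds fall by a factor of at most $e^{1/2}$, so its probability stays in
$[\alpha/4,\alpha/2]$. At the smaller value, $\log U\le-\alpha K/(4\sqrt n)$. Moreover $\Delta=O(1/n)$, and
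$\sqrt n\,[W/n-1+\log\{(s-1)/G\}]$ tends in law to $N(0,2+2/\eta_0)$. By \eqref{eq:law}, uniformly on the interval,
\[
p(\eta)\le\frac\alpha2+\Phi\Big(-\frac{\alpha K}{4\sqrt{2+2/\eta_0}}\Big)+o(1).
\]
For a large fixed $K$ this is eventually below $\alpha$, while $\Lambda\to0$. So the order $n^{-1/2}$ is optimal. As
$\alpha$ is arbitrary, there is also no positive lower bound on $p(\eta_0)$ valid for all $\Pi$ and $n$.

For the second term, let $\log R\sim N(0,K)$ under $\Pi$. Its posterior law is $N(-sK,K)$, so $\E_s\sqrt U=e^{-K/8}$. By
\eqref{eq:law}, Markov's inequality and $\E e^{W/n}\le4$,
\[
p(\eta)\le\E\big[\{e^{W/n}(s-1)U/G\}^{1/2}\big]\le2e^{-K/8}.
\]
For a large fixed $K$ every rate is rejected, and $\Lambda=Kn(\eta_1-\eta_0)/2+O(\log n)$. So the order $\Lambda/n$ is
attained as well.
\end{remark}

\section{Implications for other likelihoods}
Theorem \ref{thm:any} does not require Gaussian errors. Let the likelihood be proportional to
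$\omega^{-n/q}\exp\{-\rho(y-\mu)/\omega\}$, where $\rho$ is convex, positive away from the origin, and positively
homogeneous of degree $q\ge1$. Take the prior $\Pi(d\mu)\,d\omega/\omega$ and plug in the posterior mean of
$(\mu,\omega)$. Replace $\sigma^2$ by $\omega$, $R$ by $2\rho(y-\mu)$, and $n$ by $n'=2n/q$. Homogeneity gives
$2\rho(y^{\rm rep}-\mu)/\omega\sim\chi^2_{n'}$. So \eqref{eq:law} holds with $\Delta=1-2\rho(y-\hat\mu_\eta)/\E_sR$, which
lies in $[0,1]$ by convexity. Nothing else about the likelihood was used, and Theorem \ref{thm:any} holds with $n'$ in
place of $n$ whenever $n'\ge4$. This covers Laplace, quantile and expectile regression.

For a general likelihood the check can reject, but in fixed dimension it still does not choose between rates. Let
the working model be i.i.d.\ with density $f_\theta$, $\theta\in\R^d$. Let $h(\theta)$ and $v(\theta)$ be the mean and
variance of $\log f_\theta$ under $f_\theta$. Near a point $\theta_0$, suppose that $h$ is continuously differentiable,
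$v$ is continuous and positive, and the third absolute moment of $\log f_\theta$ is bounded. The argument below is in
the spirit of \citet{robins2000}. Its main hypothesis is the Bernstein--von Mises property, for which
\citet{miller2021} gives sufficient conditions.

\begin{proposition}\label{prop:regular}
Fix a finite grid $\mathcal G$ and $0<\alpha<1/2$, and assume $\nabla h(\theta_0)\ne0$. Suppose that there are estimators
$\tilde\theta_n\to\theta_0$ in probability and a positive definite matrix $J$ such that, for each $\eta\in\mathcal G$,
\begin{enumerate}
\item[(i)] the posterior law of $\sqrt n(\theta-\tilde\theta_n)$ tends weakly to $N(0,(\eta J)^{-1})$, in probability;
\item[(ii)] $T(y,\hat\theta_\eta)-T(y,\tilde\theta_n)=o_P(\sqrt n)$.
\end{enumerate}
Then, with probability tending to one, either $\eta^\star=\min\mathcal G$ or no grid point passes.
\end{proposition}
\begin{proof}
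Put $\xi_n=\{T(y,\tilde\theta_n)-nh(\tilde\theta_n)\}/\sqrt n$ and
$\kappa=\nabla h(\theta_0)^\top J^{-1}\nabla h(\theta_0)>0$. The Berry--Esseen theorem for the replicate, a
linearisation of $h$, and the two hypotheses give
\[
p(\eta)=\E_{\pi_\eta}\Phi\bigg(\frac{\xi_n-\sqrt n\,\nabla h(\theta_0)^\top(\theta-\tilde\theta_n)}{\sqrt{v(\theta_0)}}\bigg)+o_P(1)
=\Phi\bigg(\frac{\xi_n}{\sqrt{v(\theta_0)+\kappa/\eta}}\bigg)+o_P(1).
\]
Tightness of $\xi_n$ is not needed, because the translates of $\Phi$ are uniformly bounded and uniformly Lipschitz. Let
$z=\Phi^{-1}(\alpha)<0$ and $\eta_0=\min\mathcal G$. If $\eta_0$ fails and some $\eta>\eta_0$ passes, then
\[
z\sqrt{v(\theta_0)+\kappa/\eta}-o_P(1)\le\xi_n\le z\sqrt{v(\theta_0)+\kappa/\eta_0}+o_P(1).
\]
The constant on the left exceeds the one on the right, so this event has vanishing probability.
\end{proof}

The condition $\nabla h\neq0$ holds in every model with a free scale parameter $\sigma$, since $h$ then contains the
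additive term $-\log\sigma$.

\section{A revised diagnostic, and discussion}
\paragraph{Pre-screening.} \citet{le2026} recommends computing $p_{n,d}$ before fitting a model that is close to the
flat linear one. For the whole class \eqref{eq:shrink}, it suffices to evaluate the bound of Theorem \ref{thm:shrink}
at the grid floor. If it is at least $\alpha$, the floor will be selected and another rule should be used. Observing
that the $p$-value varies with the data is no reassurance, since it can vary while staying above $1/e$.

\paragraph{Relation to classical results.} Pivotality explains the exact law, and Theorem \ref{thm:converse} shows how
narrow that law is. The collapse of the selector has a different cause. The fitted scale absorbs the residuals, so the
observed discrepancy cannot lie far above the centre of the replicated ones. Rejection then requires a strongly skewed
posterior for $\sigma^2$. Log-concavity excludes such skewness at each rate, and the exponential family structure in
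$\eta$ prevents it from persisting across rates. Exact constraints on the medians of an exponential family are
studied by \citet{letac2018}; Lemma \ref{lem:contract} needs only a one-sided constraint on a bounded parameter range.

\paragraph{Scope and limitations.} Theorem \ref{thm:converse} does not cover priors whose support has positive measure,
nor data-independence at only finitely many rates. Theorem \ref{thm:any} concerns intervals of rates, so on a coarse grid
a multimodal prior can still make the floor fail. Its constants are not optimised, and it says nothing about levels
$\alpha\ge1/e$. In nonlinear models the plug-in is the posterior mean of the fitted values, which can differ from the
fit at the posterior mean of the coefficients. None of the results applies to the high-dimensional multinomial model
on which \citet{zafar2024} developed the selector.

\end{document}
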